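# A SIMPLE PROOF OF THE UTILITY CHARACTERIZATION FOR CONVEX TWO-STAGE PROBLEMS WITH STOCHASTIC-ORDER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a convex extended two-stage problem with increasing convex order constraints at both stages. A theorem of Dentcheva characterizes its optimal policies through a two-stage problem with utility functions. The assumptions are integrability, compactness, relatively complete recourse, and either a Slater condition or polyhedral data on a finite probability space. We give a simple proof, in which all separation arguments are finite-dimensional and the utility functions come out piecewise linear. The same argument gives the relations to measures of risk and to distortions, again under a Slater condition or for finite polyhedral data.

*2020 Mathematics Subject Classification:* 90C15, 90C25, 90C34, 91B16.

*Key words:* increasing convex order, utility functions, recourse, Helly's theorem, distortions.

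## 1. Introduction

In an extended two-stage problem, each of two decisions is followed by an observation. We use the model of Dentcheva [3]. A decision $x\in\mathcal X_1$ is made, a random vector $\xi_1$ is observed, a decision $y\in\mathcal X_2(x,\xi_1)$ is made, and finally $\xi_2$ is observed. Here

$$\mathcal X_1=\{x\in\mathcal D\subset\mathbb R^n: Ax=b\},\qquad \mathcal X_2(x,\xi_1)=\{y\in\mathcal Y(\xi_1)\subset\mathbb R^m: T(\xi_1)x+Wy=h(\xi_1)\}.$$

The total cost is $f_1(x)+Z(y)$, where

$$Z(y)=f_2(y,\xi_1)+f_3(B(\xi_2)y,\xi_2).$$

The functions $f_i$ are finite everywhere, and all data are measurable.

We abbreviate $\xi_1$ to $\xi$ and call it the scenario. The expectation $\mathbb E_1$, given the information $\mathcal F_1$ of the first observation, is computed with a regular conditional distribution. (If $\mathcal F_1$ is larger than $\sigma(\xi_1)$, read $\xi$ as the elementary event.) An integrable adapted benchmark $(V_1,V_2)$ is given. We put $V=V_1+V_2$, $\bar V=\mathbb E_1V$, and

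$$c(y,\xi)=\mathbb E_1Z(y),\qquad G_\eta(y,\xi)=\mathbb E_1\big[(Z(y)-\eta)_+-(V-\eta)_+\big].$$

Let $I_0$ and $I(\xi)$ be nonempty closed subsets of $\mathbb R$, the latter measurable in $\xi$. The problem is

$$\min_{x\in\mathcal X_1}\ f_1(x)+\mathbb E\,Q(x,\xi)\quad\text{s.t.}\quad \mathbb E(Q(x,\xi)-\eta)_+\le\mathbb E(\bar V-\eta)_+,\quad \eta\in I_0, \tag{1}$$

$$Q(x,\xi)=\min\{c(y,\xi):\ y\in\mathcal X_2(x,\xi),\ G_\eta(y,\xi)\le0\ \text{ for all }\eta\in I(\xi)\}. \tag{2}$$

The main theorem of [3] is its Theorem 4.2. Under the convexity, integrability, compactness, recourse and qualification assumptions (A1)–(A3) below, it states that the order constraints of both stages can be replaced by expected utility terms in the objectives. Our goal is a simple proof of this theorem.

Replacing the constraints in (2) changes $Q$ to a function $\tilde Q\le Q$. The idea is to determine first how far $Q$ may be lowered without destroying the optimality of a given solution $\hat x$. We find a bound $\ell\le Q$ that is *concave* in $x$. Then $c(y,\xi)-\ell(x,\xi)$ is convex in the pair $(x,y)$, and an ordinary multiplier rule in this pair gives

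$$\ell\le\tilde Q\le Q,\qquad\text{with equality at }\hat x.$$

The multiplier rule comes from Helly's theorem. It produces finite sums $\sum_i\lambda_i(t-\eta_i)_+$, which are already utility functions.

The proof therefore dispenses with the Riesz representation theorem, Robinson's condition and optimality theory in Banach spaces, the correspondence between measures and utilities [3, Lemma 4.1], and the conjugate representation of $Q$ [3, Theorem 3.2]. It uses no result of [3].

It also settles a point left open by the argument in [3]. There the second-stage multipliers are chosen at a fixed $x$, and $\tilde Q$ is then substituted for $Q$ in the first stage. Example 4.4 shows that this substitution can fail. Our one probabilistic lemma, Lemma 4.2, serves to choose the multipliers correctly.

Section 2 contains background and bibliographical remarks. Section 3 states the assumptions and their first consequences, and Section 4 proves the theorem. Sections 5 and 6 apply the same argument to the companion Theorems 5.3 and 6.3 of [3], with two qualifications. The finite case requires polyhedral costs, without which a counterexample exists. Also, we show that the conditional risk mapping has integrable values only when the quantile levels are bounded away from 1.

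## 2. Stochastic orders and background results

Dentcheva and Ruszczyński discovered that utility functions are the Lagrange multipliers of dominance constraints [4, 5]. The analogous results for distortions and measures of risk are in [7, 8], and piecewise constant utility multipliers for first-order constraints appear in [6]. The sequential constraints in (1)–(2) and their connection with utilities originate in [10].

The use of Helly's theorem to obtain finitely supported multipliers is classical; see Bohnenblust, Karlin and Shapley [1], Levin [11], and Borwein [2]. Lemma 4.1 is a version of their results. Lemma 4.2 is a form of the interchange of subdifferentiation and expectation, due to Strassen [17] and extended by many authors, including Rockafellar and Wets [15]; see [9] for a recent treatment. Decoupling scenarios by a random linear term is the nonanticipativity technique of [14]. We claim no novelty for the two lemmas, but we prove both. Our contribution is their combination through the concave bound $\ell$.

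For a nonempty closed set $I\subset\mathbb R$, let $\mathcal U(I)$ consist of the convex nondecreasing functions $u:\mathbb R\to\mathbb R$ that vanish for $t\le\inf I$ and are affine on every interval disjoint from $I$. For an interval $I$ this is the class used in [3], including the function $u=0$, which corresponds there to the zero measure. It contains all finite sums

$$u(t)=\sum_i\lambda_i(t-\eta_i)_+,\qquad\lambda_i\ge0,\quad\eta_i\in I. \tag{3}$$

Besides separation of convex sets in $\mathbb R^k$ and linear programming duality, we use three textbook facts.

* **Helly's theorem.** If a family of compact convex sets in $\mathbb R^k$ has empty intersection, then so does a subfamily of at most $k+1$ sets.
* **Martingale convergence.** A nonnegative martingale converges a.s. If $Y$ is integrable and the $\sigma$-algebras $\mathcal G_j$ increase to $\mathcal G$, then $\mathbb E[Y|\mathcal G_j]\to\mathbb E[Y|\mathcal G]$ a.s.
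* **Measurable selection** [16, Theorems 14.5 and 14.8]. On a complete probability space, a multifunction with measurable graph and nonempty closed values in $\mathbb R^k$ has a sequence of measurable selections that is dense in each of its values.

We complete the scenario space and discard null sets of scenarios without comment.

## 3. Properties of the primal formulation

A *policy* consists of a point $x\in\mathcal X_1$ and a measurable selection $y(\xi)\in\mathcal X_2(x,\xi)$. It is *feasible* if it satisfies the constraints of both stages. It is *optimal* for a two-stage problem if $x$ solves the first stage and $y(\xi)$ a.s. solves the second stage at $x$. The assumptions are those of [3].

**(A1)** The functions $f_1$, $f_2(\cdot,\xi_1)$, $f_3(\cdot,\xi_2)$ are convex, and $Z(y(\xi))$ is integrable for every policy. Almost surely, $|f_3(B(\xi_2)y,\xi_2)|\le\gamma(\xi_2)$ for $y\in\mathcal Y(\xi)$, where $\gamma$ is integrable.

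**(A2)** The sets $\mathcal D$ and $\mathcal Y(\xi)$ are nonempty, convex and compact, and the latter lie in a fixed compact set. Recourse is relatively complete: for each $x\in\mathcal X_1$, problem (2) is a.s. feasible.

**(A3)** One of the following holds.

* (a) The probability space is finite, and $\mathcal D$, $\mathcal Y(\xi)$ and the cost functions are polyhedral.
* (b) The sets $I_0$ and $I(\xi)$ are compact, and some policy $(\tilde x,\tilde y)$ strictly satisfies all order constraints in (1) and, a.s., in (2).

**Lemma 3.1.** *Let $Y,Y'$ be integrable, with $\mathbb E(Y-\eta)_+\le\mathbb E(Y'-\eta)_+$ for all $\eta\in I$. Suppose that $I$ is compact or that $Y,Y'$ take finitely many values. Then $\mathbb Eu(Y)\le\mathbb Eu(Y')$ for every $u\in\mathcal U(I)$.*

*Proof.* Let $r=\min I$. If $I$ is unbounded below, take instead $r\in I$ below all values of $Y$ and $Y'$. At every value $t$ of these variables, Taylor's formula reads

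$$u(t)=u(r)+u'_+(r)(t-r)_++\int_{I\cap(r,\infty)}(t-\eta)_+\,du'_+(\eta).$$

Take expectations and use Tonelli's theorem. $\square$

Define

$$\mathcal C(\xi)=\{(x,y):x\in\mathcal X_1,\ y\in\mathcal X_2(x,\xi)\}.$$

**Proposition 3.2.** *Assume (A1) and (A2). Then $c(\cdot,\xi)$ and $G_\eta(\cdot,\xi)$ are convex and continuous on $\mathcal Y(\xi)$, the function $Q(\cdot,\xi)$ is finite and convex on $\mathcal X_1$, and $Q(x,\cdot)$ is integrable for each $x\in\mathcal X_1$. Under (A3)(a), these functions are polyhedral, and $I_0$ and $I(\xi)$ can be replaced by finite subsets without changing the feasible sets.*

*Proof.* The convexity of $c$ and $G_\eta$ is clear, and their continuity follows by dominated convergence. Hence the pairs in $\mathcal C(\xi)$ that satisfy the constraints of (2) form a compact convex set. By (A2), its projection a.s. contains a fixed countable dense subset of $\mathcal X_1$, and so equals $\mathcal X_1$. Thus $Q(\cdot,\xi)$ is a finite partial minimum of a convex function, and it is convex.

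The constraints in (2) need only be tested along a dense sequence of selections of $I(\cdot)$. For fixed $x$, the feasible set therefore has a measurable graph. By measurable selection, $Q(x,\cdot)$ is a countable infimum of measurable functions, and (2) has a measurable solution $y(\xi)$. Then $Q(x,\xi)=\mathbb E_1Z(y(\xi))$ is integrable by (A1).

In case (a), finite sums, finite maxima and partial minimization preserve polyhedrality. The reduction to finitely many constraints follows an idea of [4]. If a benchmark $Y'$ has finitely many values, the function $\eta\mapsto\mathbb E(Y-\eta)_+-\mathbb E(Y'-\eta)_+$ is convex between consecutive values, nondecreasing below the smallest, and nonincreasing above the largest. It thus suffices to keep, for each value $s$ of $Y'$, the points of the index set nearest to $s$ in $(-\infty,s]$ and in $[s,\infty)$, when they exist. $\square$

## 4. The relation to expected utility problems

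The first lemma is used at both stages.

**Lemma 4.1.** *Let $F$ and $g_t$, $t\in\mathcal T$, be real convex functions on a convex set $C\subset\mathbb R^k$. Suppose that $F(z)\ge0$ whenever $g_t(z)\le0$ for all $t$. Assume one of the following.*

* *(a) $\mathcal T$ is finite, the set $C$ and the functions are polyhedral, and some $z\in C$ has $g_t(z)\le0$ for all $t$.*
* *(b) $\mathcal T\subset\mathbb R$ is nonempty and compact, $g_t(z)$ is continuous in $t$, and some $\tilde z\in C$ has $g_t(\tilde z)<0$ for all $t$.*

*Then $F+\sum_i\lambda_ig_{t_i}\ge0$ on $C$ for finitely many $t_i\in\mathcal T$ and $\lambda_i\ge0$. In case (b), $k$ terms suffice.*

*Proof.* Case (a) is linear programming duality. In case (b), adjoin an isolated point $*$ to $\mathcal T$ to form $\mathcal T^*$, and put $g_*=F$. Let $\Delta_N$ denote the unit simplex in $\mathbb R^N$. Given $z_1,\dots,z_N\in C$ and $\varepsilon>0$, consider the compact convex sets

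$$K_t=\Big\{\sum_j\beta_jz_j:\ \beta\in\Delta_N,\ \sum_j\beta_jg_t(z_j)\le-\varepsilon\Big\},\qquad t\in\mathcal T^*.$$

By convexity, $g_t\le-\varepsilon$ on $K_t$, so these sets have no common point. By Helly's theorem, some $K_{t_0},\dots,K_{t_k}$ have none. The convex hull of the $N$ vectors $(g_{t_i}(z_j))_{i=0}^k$ therefore misses $(-\infty,-\varepsilon]^{k+1}$. Separation gives $\alpha\in\Delta_{k+1}$ with

$$\sum_{i=0}^k\alpha_ig_{t_i}(z)\ge-\varepsilon \tag{4}$$

for $z=z_1,\dots,z_N$.

For each pair $(z,\varepsilon)$, inequality (4) defines a closed subset of the compact space $\Delta_{k+1}\times(\mathcal T^*)^{k+1}$. We have shown that finitely many of these subsets always meet. Hence all of them meet, and a common point satisfies $\sum_i\alpha_ig_{t_i}\ge0$ on $C$. Evaluation at $\tilde z$ shows that the total weight of $*$ is positive. Divide by this weight. $\square$

The second lemma turns an inequality in expectation into one inequality for each scenario.

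**Lemma 4.2.** *Let $X\subset\mathbb R^k$ be nonempty and convex. Let $H(x,\xi)$ be real-valued, convex in $x\in X$, and integrable in $\xi$. Suppose that $\mathbb EH(x,\xi)\ge v$ on $X$. Then there is a function $a(x,\xi)$, affine in $x$ with integrable coefficients, such that*

$$a(\cdot,\xi)\le H(\cdot,\xi)\ \text{ on }X\ \text{ a.s.},\qquad\mathbb E\,a(x,\xi)\ge v\ \text{ on }X.$$

*Proof.* Working in the affine hull of $X$, we may assume that $X$ has interior points. Let $X'$ be a countable dense subset of the interior. Choose a sequence of events generating $\sigma(H(x,\cdot):x\in X')$, and let $\mathcal G_j$ be generated by the first $j$ of them. The average $H_j(x)=\mathbb E[H(x,\xi)|\mathcal G_j]$ is convex in $x$ on every atom of positive probability.

We construct a martingale of affine functions $a_j\le H_j$, starting with $a_0=v$. On an atom of $\mathcal G_j$ that does not split, up to null sets, we keep $a_{j+1}=a_j$. Otherwise the atom splits into two parts of conditional probabilities $p,q>0$, on which $H_{j+1}$ equals $H'$ and $H''$, respectively. Since $pH'+qH''\ge a_j$, the convex function $p(H'-a_j)$ lies above the concave function $q(a_j-H'')$. Separate the strict epigraph of the former from the hypograph of the latter. The hyperplane is not vertical, because both sets project onto $X$. Thus an affine function $g$ satisfies

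$$q(a_j-H'')\le g\le p(H'-a_j)\quad\text{on }X.$$

Put $a_{j+1}=a_j+g/p$ on the first part and $a_{j+1}=a_j-g/q$ on the second.

For $x\in X'$, the sequence $H_j(x)-a_j(x)$ is a nonnegative martingale with mean $\mathbb EH(x,\xi)-v$. It converges a.s., and by Fatou's lemma its limit has at most this mean. Also $H_j(x)\to H(x,\xi)$ a.s. Since $X'$ contains an affine basis, $a_j$ converges a.s. to an affine function $a$ with integrable coefficients, and both asserted inequalities hold on $X'$.

The second inequality extends to $X$ by continuity. The first extends to the interior by continuity, and then to all of $X$ by convexity along a segment to an interior point. $\square$

For a utility function $u$, write

$$\Gamma_u(y,\xi)=\mathbb E_1\big[u(Z(y))-u(V)\big].$$

If $u$ has the form (3), then $\Gamma_u=\sum_i\lambda_iG_{\eta_i}$. The following is Theorem 4.2 of [3], with additional information on the utilities.

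**Theorem 4.3.** *Assume (A1)–(A3). A feasible policy $(\hat x,\hat y)$ is optimal for (1)–(2) if and only if there are $\hat u\in\mathcal U(I_0)$ and a measurable family $\hat u_\xi\in\mathcal U(I(\xi))$ such that the policy is optimal for*

$$\min_{x\in\mathcal X_1}\ f_1(x)+\mathbb E\,\tilde Q(x,\xi)+\mathbb E\,\hat u(\tilde Q(x,\xi))-\mathbb E\,\hat u(\bar V), \tag{5}$$

$$\tilde Q(x,\xi)=\min_{y\in\mathcal X_2(x,\xi)}\ \big[c(y,\xi)+\Gamma_{\hat u_\xi}(y,\xi)\big], \tag{6}$$

*and*

$$\Gamma_{\hat u_\xi}(\hat y(\xi),\xi)=0\ \text{ a.s.},\qquad\mathbb E\,\hat u(\tilde Q(\hat x,\xi))=\mathbb E\,\hat u(\bar V). \tag{7}$$

*The utilities can be chosen of the form (3). Under (A3)(b), $n$ terms suffice for $\hat u$ and $n+m$ terms suffice for $\hat u_\xi$.*

*Proof.* We suppress the argument $\xi$ where possible, and write $f(x)=f_1(x)+\mathbb EQ(x)$. For any $\hat u_\xi\in\mathcal U(I(\xi))$, Lemma 3.1 gives $\Gamma_{\hat u_\xi}\le0$ at the feasible points of (2). Consequently,

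$$\tilde Q\le Q\quad\text{on }\mathcal X_1. \tag{8}$$

*Sufficiency.* By (7) and the feasibility of $\hat y$, we have $\tilde Q(\hat x)=c(\hat y)\ge Q(\hat x)$. By (8) equality holds, so $\hat y$ solves (2). Let $\Lambda$ be the objective of (5). For every $x$ feasible in (1), relations (7), (8) and Lemma 3.1 give

$$f(\hat x)=\Lambda(\hat x)\le\Lambda(x)\le f(x)+\mathbb E\hat u(Q(x))-\mathbb E\hat u(\bar V)\le f(x).$$

*Necessity. Step 1: the first-stage utility.* By Proposition 3.2, Lemma 4.1 applies on $\mathcal X_1$ to $F=f-f(\hat x)$ and the constraints of (1). It gives $\hat u\in\mathcal U(I_0)$ of the form (3) such that, with $\varphi(t)=t+\hat u(t)$,

$$f_1(x)+\mathbb E\varphi(Q(x))\ \ge\ v:=f(\hat x)+\mathbb E\hat u(\bar V),\qquad x\in\mathcal X_1. \tag{9}$$

At $\hat x$ this says that $\mathbb E\hat u(Q(\hat x))\ge\mathbb E\hat u(\bar V)$, and feasibility gives the reverse inequality. Hence

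$$\mathbb E\hat u(Q(\hat x))=\mathbb E\hat u(\bar V), \tag{10}$$

and (9) is an equality at $\hat x$.

*Step 2: the concave bound.* Apply Lemma 4.2 to $H=f_1+\varphi(Q)$. We obtain a random affine function $a\le H$ with $\mathbb Ea\ge v$ on $\mathcal X_1$. Since $\mathbb EH(\hat x)=v$, we have $a(\hat x)=H(\hat x)$ a.s.

The function $\varphi$ is convex and piecewise linear, with slopes at least 1. Its inverse is therefore an increasing, concave, piecewise linear function on $\mathbb R$. Define

$$\ell(x,\xi)=\varphi^{-1}\big(a(x,\xi)-f_1(x)\big).$$

This function is concave and continuous in $x$, and integrable in $\xi$. In case (a), $-\ell$ is polyhedral. On $\mathcal X_1$ we have

$$\ell\le Q,\qquad\ell(\hat x)=Q(\hat x),\qquad f_1(x)+\mathbb E\varphi(\ell(x))=\mathbb Ea(x)\ge v. \tag{11}$$

*Step 3: the second-stage utility.* Fix $\xi$. The function $c(y)-\ell(x)$ is convex on $\mathcal C(\xi)$. It is nonnegative wherever the constraints of (2) hold, because there $c(y)\ge Q(x)\ge\ell(x)$. These constraints hold at $(\hat x,\hat y(\xi))$, and in case (b) they hold strictly at $(\tilde x,\tilde y(\xi))$. Lemma 4.1 gives $\hat u_\xi\in\mathcal U(I(\xi))$ of the form (3) with

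$$c(y)+\Gamma_{\hat u_\xi}(y)\ge\ell(x)\qquad\text{for all }(x,y)\in\mathcal C(\xi). \tag{12}$$

The choice can be made measurably. This needs checking only in case (b). There the parameters $(\lambda,\eta)\in\mathbb R_+^{n+m}\times I(\xi)^{n+m}$ satisfying (12) form a nonempty closed set. Its graph is measurable, since by continuity (12) need only be tested along a dense sequence of selections of $\mathcal C(\cdot)$. We take a measurable selection of the parameters. Then $\tilde Q(x,\cdot)$ is measurable, being the infimum along a dense sequence of selections of $\mathcal X_2(x,\cdot)$.

By (12) and (8), $\ell\le\tilde Q\le Q$ on $\mathcal X_1$. In particular, $\tilde Q(x)$ is integrable. At $\hat x$ we obtain

$$Q(\hat x)=\ell(\hat x)\le\tilde Q(\hat x)\le c(\hat y)+\Gamma_{\hat u_\xi}(\hat y)\le c(\hat y)=Q(\hat x).$$

All these terms are equal. Thus $\hat y$ solves (6) at $\hat x$, and (7) follows with the help of (10). Finally, (11) gives

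$$f_1(x)+\mathbb E\varphi(\tilde Q(x))\ge f_1(x)+\mathbb E\varphi(\ell(x))\ge v,\qquad x\in\mathcal X_1,$$

with equality at $\hat x$. Hence $\hat x$ solves (5). $\square$

The next example shows why $x$ is allowed to vary in Step 3.

**Example 4.4.** Let $\xi_1$ be deterministic, $\mathcal X_1=[0,2]$, and $f_1(x)=x/2$. Let the second-stage decision satisfy $0\le y\le x$, which fits the model after adding a slack variable. Let $Z(y)$ equal $2y$ or $-4y$ with equal probabilities, and take $V=1$ and $I_0=I(\xi)=\{0\}$. Then (A1), (A2) and both alternatives of (A3) hold, and

$$c(y)=-y,\qquad G_0(y)=y-1,\qquad Q(x)=-\min(x,1).$$

The optimal policy is $\hat x=\hat y=1$, and (7) forces $\hat u=0$. The multipliers of the second-stage problem at $\hat x$ are the functions $\hat u_\xi(t)=\lambda t_+$ with $0\le\lambda\le1$. They give $\tilde Q(x)=-\lambda-(1-\lambda)x$. None of these functions equals $Q$, and $\hat x$ solves (5) only for $\lambda=1/2$.

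## 5. The inverse formulation and measures of risk

For an integrable variable $Y$ with quantile function $F_Y^{-1}$, and for $0<p<1$, the upper Lorenz function has the representation [12, 13]

$$\bar L(Y,p):=\int_p^1F_Y^{-1}(s)\,ds=\min_{\tau\in\mathbb R}\big\{(1-p)\tau+\mathbb E(Y-\tau)_+\big\}. \tag{13}$$

The quotient $\bar L(Y,p)/(1-p)$ is the coherent measure of risk $\mathrm{AVaR}_{1-p}[Y]$. We write $\bar L_1$ when the conditional distribution is used.

Let $J_0$ and $J(\xi)$ be nonempty compact subsets of $(0,1)$, the latter measurable in $\xi$. The inverse formulation is

$$\min_{x\in\mathcal X_1}\ f_1(x)+\mathbb E\Phi(x)\quad\text{s.t.}\quad\bar L(\Phi(x),p)\le\bar L(\bar V,p),\quad p\in J_0, \tag{14}$$

$$\Phi(x,\xi)=\min\{c(y,\xi):\ y\in\mathcal X_2(x,\xi),\ \bar L_1(Z(y),p)\le\bar L_1(V,p)\ \text{ for all }p\in J(\xi)\}. \tag{15}$$

The recourse condition in (A2) now refers to (15), and (A3) is replaced by the following.

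**(A4)** Either (a) condition (A3)(a) holds, or (b) some policy strictly satisfies all order constraints in (14) and, a.s., in (15).

In [3], alternative (a) of (A4) is printed without the polyhedrality of the costs. Example 6.2 shows that this requirement cannot be dropped.

Given functionals $R$ and $R_\xi$, the latter acting on conditional distributions, consider the problem

$$\min_{x\in\mathcal X_1}\ f_1(x)+\mathbb E\Psi(x)+R[\Psi(x)]-R[\bar V], \tag{16}$$

$$\Psi(x,\xi)=\min_{y\in\mathcal X_2(x,\xi)}\ \big[c(y,\xi)+R_\xi[Z(y)]-R_\xi[V]\big], \tag{17}$$

and the conditions

$$R_\xi[Z(\hat y)]=R_\xi[V]\ \text{ a.s.},\qquad R[\Psi(\hat x)]=R[\bar V]. \tag{18}$$

**Theorem 5.1.** *Assume (A1), (A2) and (A4), and let $(\hat x,\hat y)$ be optimal for (14)–(15). Then it is optimal for (16)–(17) and satisfies (18) for some finite sums*

$$R=\sum_i\lambda_i\bar L(\cdot,p_i),\qquad R_\xi=\sum_i\lambda_i(\xi)\bar L_1(\cdot,p_i(\xi)).$$

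*The coefficients are nonnegative, $p_i\in J_0$, $p_i(\xi)\in J(\xi)$, and the dependence on $\xi$ is measurable. In particular, $R=\kappa_0\hat\varrho$ and $R_\xi=\kappa(\xi)\varrho_\xi$, where $\kappa_0,\kappa(\xi)\ge0$ and $\hat\varrho,\varrho_\xi$ are coherent spectral measures of risk.*

*Proof.* By (13), $\bar L(\cdot,p)$ is convex, nondecreasing and Lipschitz on $\mathcal L_1$, and it is polyhedral on a finite space. It is also continuous in $p$. Restricting $\tau$ to rational values shows that $\bar L_1$ is measurable. On a finite space, every function $\bar L(Y,\cdot)$ is affine between consecutive members of the finite set of probabilities of events, so finitely many levels $p$ suffice. The proof of Proposition 3.2 therefore applies to (14)–(15).

As in Step 1, Lemma 4.1 gives $R=\sum_{i=1}^r\lambda_i\bar L(\cdot,p_i)$ such that $R[\Phi(\hat x)]=R[\bar V]$ and $\hat x$ minimizes $f_1+\mathbb E\Phi+R[\Phi]$ on $\mathcal X_1$. Let $v$ be the minimum. For $\tau\in\mathbb R^r$, put

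$$\varphi_\tau(t)=t+\sum_i\lambda_i\big[(1-p_i)\tau_i+(t-\tau_i)_+\big].$$

This function is jointly convex in $(\tau,t)$, with slopes at least 1 in $t$. By (13),

$$\mathbb EY+R[Y]=\min_\tau\mathbb E\varphi_\tau(Y). \tag{19}$$

Thus the expectation of $H(x,\tau)=f_1(x)+\varphi_\tau(\Phi(x))$ attains its minimum $v$ over $\mathcal X_1\times\mathbb R^r$ at some point $(\hat x,\hat\tau)$.

Lemma 4.2 gives a random affine function $a(x,\tau)\le H(x,\tau)$ with $\mathbb Ea\ge v$. As in Step 2, set

$$\ell(x,\tau)=\varphi_\tau^{-1}\big(a(x,\tau)-f_1(x)\big).$$

Its hypograph is $\{(x,\tau,t):f_1(x)+\varphi_\tau(t)\le a(x,\tau)\}$, which is convex, and polyhedral in case (a). Hence $\ell$ is finite and concave, and so continuous. It is integrable in $\xi$, and $\ell(x,\tau)\le\Phi(x)$, with equality at $(\hat x,\hat\tau)$.

Step 3, applied to $c(y)-\ell(x,\tau)$ on $\mathcal C(\xi)\times\mathbb R^r$ with the constraints of (15), gives a measurable family $R_\xi$ such that

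$$\ell(x,\tau)\le\Psi(x)\le\Phi(x)\qquad\text{for all }x\in\mathcal X_1,\ \tau\in\mathbb R^r.$$

Equality at $(\hat x,\hat\tau)$ shows, as before, that $\hat y$ solves (17) and that (18) holds. Moreover, $f_1(x)+\mathbb E\varphi_\tau(\Psi(x))\ge\mathbb Ea(x,\tau)\ge v$. Minimizing over $\tau$ and using (19), we see that $\hat x$ solves (16).

Finally, put $\kappa_0=\sum_i\lambda_i(1-p_i)$. If $\kappa_0>0$, then $\hat\varrho=R/\kappa_0$ is a convex combination of the measures $\mathrm{AVaR}_{1-p_i}$. If $\kappa_0=0$, take $\hat\varrho=\mathbb E$. Treat $R_\xi$ in the same way. $\square$

This is the relation in [3, Theorem 5.3]. The map $Y\mapsto\varrho_\xi[Y]$ satisfies the axioms of a coherent conditional risk mapping and has a.s. finite $\mathcal F_1$-measurable values. If $\max J(\xi)\le\beta$ a.s. for a constant $\beta<1$, these values are integrable, since $|\varrho_\xi[Y]|\le\mathbb E_1|Y|/(1-\beta)$. The statement in [3] asserts integrability without such a bound, and we do not claim this.

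## 6. The relation to distortions

For a nonempty compact set $J\subset(0,1)$, let $\mathcal W(J)$ consist of the convex nondecreasing functions on $[0,1]$ that vanish on $[0,\min J]$ and are affine on every subinterval disjoint from $J$. For $w\in\mathcal W(J)$ and integrable $Y$, Fubini's theorem gives

$$R^w[Y]:=\int_0^1F_Y^{-1}(p)\,dw(p)=\int_J\bar L(Y,p)\,dw'_+(p). \tag{20}$$

We obtain Theorem 6.3 of [3], with (A4) as stated above.

**Theorem 6.1.** *Assume (A1), (A2) and (A4). A feasible policy is optimal for (14)–(15) if and only if there are $\hat w_0\in\mathcal W(J_0)$ and a measurable family $\hat w_\xi\in\mathcal W(J(\xi))$ such that the policy is optimal for (16)–(17) and satisfies (18), with $R=R^{\hat w_0}$ and $R_\xi=R^{\hat w_\xi}$.*

*Proof.* For necessity, apply Theorem 5.1 and take $\hat w_0(p)=\sum_i\lambda_i(p-p_i)_+$, and likewise $\hat w_\xi$.

For sufficiency, (20) shows that $R^w[Y]\le R^w[Y']$ whenever $\bar L(Y,\cdot)\le\bar L(Y',\cdot)$ on $J$. Also, $R^w$ is nondecreasing. With these two facts in place of Lemma 3.1 and the monotonicity of $\hat u$, the sufficiency proof of Theorem 4.3 applies unchanged. $\square$

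**Example 6.2.** Let $\mathcal X_1$ be a single point, let $\xi_1$ be deterministic, and let $\mathcal X_2=[-1,1]$. Let $Z(y)$ equal $y^2$ or $y-2$ with equal probabilities, and take $V=0$ and $J_0=J(\xi)=[1/2,3/4]$. The probability space is finite and the sets are polyhedral. The constraints of (15) read $(1-p)y^2\le0$, so $y=0$ is the only feasible decision. It gives $\Phi=-1$, which is feasible in (14). For any $w\in\mathcal W(J(\xi))$, however, the objective of (17) is $(y^2+y-2)/2+w(1)y^2$, which is not minimal at $0$. Thus Theorem 6.1 fails if the polyhedrality of the costs is omitted from (A4)(a).

In conclusion, all three relations follow from one finite-dimensional multiplier rule used twice, first in $x$ and then jointly in $(x,y)$. A concave lower bound for the recourse function connects the two applications.
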